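\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\begin{document}

\title{Initialization-free Optimal Output Consensus on Anonymous Balanced Digraphs: Event-triggered versus Smooth Time-triggered Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether optimal output consensus can be reached from arbitrary initial states, with bounded internal variables, by a controller that is not tuned to the network. For identical anonymous agents with finite-dimensional $C^1$ dynamics, we prove that no time-invariant or periodic rule is stable with finite overshoot and exponentially convergent on every directed ring, even locally and even for averaging. The same holds for rules with arbitrary time dependence and bounded Jacobians, if the estimates must be uniform in the starting time and the overshoot polynomial in the ring size. We then give a multi-rate event-triggered controller that meets these demands, with a bounded counter in place of the clock. Given reliable links and a common communication grid, it works for heterogeneous linear agents without zeros at the origin, smooth costs with a strongly convex sum, and every strongly connected weight-balanced digraph. It uses no global parameter and has prescribed dwell times. Its asymptotic exponential rate does not depend on the initial state.
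\end{abstract}

\section{Introduction}

In optimal output consensus, physical agents must steer their outputs to the minimizer of a sum of private costs \cite{yang}. The embedded design of \cite{tang19} splits this task between an optimal signal generator and local tracking controllers. Tang, Liu, Li, and Zhu \cite{source} showed that both layers can be event-triggered on weight-balanced digraphs. Their generator converges exponentially from every initial state, and all its variables stay bounded. It therefore recovers by itself when a cost changes or an agent joins. Its gains, however, are computed from the Laplacian spectrum, which such a change may alter and which no agent knows.

One would like to have arbitrary initialization, bounded variables, and freedom from network tuning together. The algorithms in \cite{source,ghar} give up the third property. Those in \cite{kia,ifp} require the multipliers to start with zero sum, and \cite{ifp} shows that spectral data can then be avoided. The self-healing methods of \cite{ridgley} accept any initial state, but one internal variable grows linearly. Adaptive coupling gains have also been used on digraphs \cite{adaptive}. Parameter-free step sizes were developed for undirected graphs in \cite{kuruzov}; see also \cite{chen}.

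Some limitations are known for particular structures. Self-healing costs internal stability in methods that use the Laplacian once per step \cite{ridgley}. Second-order consensus with fixed gains loses stability on large directed rings \cite{tegling}. These results leave room for more states, more messages, nonlinear laws, and time-varying gains. The last option deserves attention, because time variation is known to remove other limitations of time-invariant feedback \cite{kpt}.

Event triggering, for its part, is mostly studied as an economical way to implement a controller that already works \cite{nowzari}. Its comparison with time triggering then concerns the value of a cost, and can go either way \cite{meister}. Here we exhibit a specification that an event-triggered design meets and no smooth time-triggered design can meet.

The paper makes two contributions.
\begin{itemize}
\item We prove an obstruction for all finite-dimensional $C^1$ rules run by identical anonymous agents on directed rings. For time-invariant and periodic rules, it excludes exponential convergence with finite overshoot. For arbitrary time dependence with bounded Jacobians, it excludes uniform exponential convergence with polynomial overshoot.
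\item We solve the problem of \cite{source} with no network or global cost parameter, assuming reliable links and a common communication grid. The generator converges globally, with polynomial overshoot for bounded initial counters. Its gain recovers from any initial value.
\end{itemize}

Section \ref{sec:form} formulates the problem, and Section \ref{sec:main} gives both theorems. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

{\sl Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The all-one vector is $\mathbf 1$. The $k$-th exterior power of a matrix $M$ is $\wedge^kM$; its norm is the product of the $k$ largest singular values of $M$.

\section{Problem Statement}\label{sec:form}

There are $N\ge2$ agents
\begin{align}\label{agent}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
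\end{align}
with $x_i\in\R^{n_i}$, scalar $u_i,y_i$, and minimal $(C_i,A_i,B_i)$. Agent $i$ owns a $C^2$ cost $f_i\colon\R\to\R$. All outputs should converge to the minimizer $y^*$ of $f=\sum_if_i$.

The agents communicate over a digraph $\mathcal G$ without self-loops. The weight $a_{ij}$ is positive if $i$ hears $j$, and zero otherwise. Let $\bar\N_i=\{j: a_{ij}>0\}\cup\{i\}$ and $d_i=\sum_ja_{ij}$, and let $L$ be the Laplacian.

\begin{ass}\label{a1}
There are constants $\bar h_i$ and $\underline h>0$ with $|\nabla^2f_i|\le\bar h_i$ and $\nabla^2f\ge\underline h$ on $\R$.
\end{ass}
\begin{ass}\label{a2}
The digraph is weight-balanced and strongly connected.
\end{ass}
\begin{ass}\label{a3}
No agent has a transmission zero at the origin.
\end{ass}

These are the assumptions of \cite{source}, except that the individual costs need not be convex. By Assumption \ref{a2}, the second smallest eigenvalue $\lambda_2$ of $(L+L^\top)/2$ is positive. By Assumption \ref{a3}, the equations $A_iX_i+B_iU_i=0$ and $C_iX_i=1$ have a solution. Agent $i$ may use its own model and state, $\nabla f_i$, $\bar h_i$, its incoming weights, and the messages it receives. It has no identifier and no information about $N$, $\lambda_2$, or $\underline h$.

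For the negative result, the simplest instances suffice. In the directed ring $\mathcal R_N$, agent $i$ hears only agent $i-1$ (mod $N$), with unit weight. Let $f_i(s)=\frac12(s-b_i)^2$, so that $y^*$ is the average of the $b_i$. A \emph{smooth time-triggered design} is a rule
\begin{align}\label{tt}
\dot\xi_i(t)\ \text{ or }\ \xi_i(t+1)=F(t,\xi_i(t),\xi_{i-1}(t)),\quad z_i=\chi^\top\xi_i,
\end{align}
where $F$, $\chi$, and the dimension $q$ of $\xi_i$ do not depend on $i$ or $N$. We require the following.
\begin{itemize}
\item The first component $\ell^\top\xi_i$ of $\xi_i$ is the datum $b_i$, which the rule leaves constant.
\item $F$ is $C^1$ in the states, and $F(t,0,0)=0$. In continuous time, $F$ and its Jacobian are jointly continuous apart from jumps at isolated instants.
\item The Jacobian of $F$ at the origin is bounded on $t\ge0$.
\end{itemize}
The dependence on $t$ is otherwise arbitrary. The vector $\xi_i$ may contain held samples, adaptive gains measured from a rest value, and the state of a plant common to all agents. Thus $z_i$ may be an estimate or a physical output. An agent may read the entire state of its predecessor at all times.

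\begin{dfn}\label{def}
Design \eqref{tt} is \emph{uniformly convergent on $\mathcal R_N$ with overshoot $\Omega_N$} if there are $\Omega_N',\eta_N>0$ such that, for every $t_0\ge0$ and all sufficiently small $\xi(t_0)\in\R^{Nq}$,
\begin{align}\label{spec}
\begin{split}
\|\xi(t)\|&\le\Omega_N\|\xi(t_0)\|,\\
|z_i(t)-y^*|&\le\Omega_N'e^{-\eta_N(t-t_0)}\|\xi(t_0)\|
\end{split}
\end{align}
for all $i$ and $t\ge t_0$.
\end{dfn}

The generator of \cite{source} has this property once it is tuned to the ring. Uniformity in $t_0$ means that recovery from a change does not become slower as the system ages. The question is whether a single design can have this property for every $N$.

\section{Main Result}\label{sec:main}

\subsection{An Obstruction for Time-triggered Designs}

\begin{thm}\label{thm:neg}
The following assertions hold for smooth time-triggered designs \eqref{tt}.
\begin{itemize}
\item[a)] No time-invariant or periodic design is uniformly convergent on every ring $\mathcal R_N$.
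\item[b)] No design, whatever its dependence on time, is uniformly convergent on every ring $\mathcal R_N$ with overshoot $\Omega_N$ bounded by a polynomial in $N$.
\end{itemize}
\end{thm}

Nothing is assumed about how $\Omega_N'$ and $\eta_N$ depend on $N$. The proof uses three lemmas. The first passes to the spatial Fourier modes of the linearization.

Call a sequence of entire matrix functions $\Psi_t(\omega)$, $t=0,1,\dots$, \emph{uniformly recurrent} if the following holds for every length $T$, compact set, and tolerance. The times $s$ at which $(\Psi_s,\dots,\Psi_{s+T})$ is within that tolerance of $(\Psi_0,\dots,\Psi_T)$ on that set are infinite in number and have bounded gaps.

\begin{lem}\label{lem:red}
Suppose a design contradicts a) or b). Then there is a uniformly recurrent sequence of entire $q\times q$ matrix functions $\Psi_t(\omega)$, real for real $\omega$ and bounded on compact sets uniformly in $t$, with the following properties. Let $\Phi_\omega(t,s)=\Psi_{t-1}(\omega)\cdots\Psi_s(\omega)$. For some $C,\gamma,p>0$ and all integers $t\ge s\ge0$:
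\begin{itemize}
\item[P1)] $\ell^\top\Phi_\omega(t,s)=\ell^\top$ for all $\omega$;
\item[P2)] $\|\Phi_1(t,s)\|\le C$ and $\|(\chi-\ell)^\top\Phi_1(t,s)\|\le Ce^{-\gamma(t-s)}$;
\item[P3)] $\sup_s\|\chi^\top\Phi_\omega(s+T,s)\|\to0$ as $T\to\infty$, for each root of unity $\omega\ne1$;
\item[P4)] $\|\Phi_\omega(s+T,s)\|\le CT^p$ for $|\omega|\le1$ and $T\ge1$.
\end{itemize}
\end{lem}

For such a sequence, $A>0$, and small $\lambda>0$, put $T_\lambda=\lceil A\lambda^{-1}\ln(1/\lambda)\rceil$ and
\begin{align*}
\mathcal P_A(\lambda,s)=\max_{0\le T\le T_\lambda}\|\Phi_{1-\lambda}(s+T,s)\|.
\end{align*}
Exact averaging forces a large peak in every window of this length.

\begin{lem}\label{lem:peak}
There are $A,\delta>0$ such that $\mathcal P_A(\lambda,s)\ge\delta/\lambda$ for all $s$ and all sufficiently small $\lambda>0$.
\end{lem}

On the other hand, some much longer windows are nearly time-invariant on average. A large peak in such a window would compound and violate P4).

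\begin{lem}\label{lem:nopeak}
For each $A>0$ there is $C'$ such that $\inf_s\mathcal P_A(\lambda,s)\le C'\lambda^{-1/2}$ along a sequence $\lambda\downarrow0$.
\end{lem}

{\it Proof of Theorem \ref{thm:neg}}: Suppose a) or b) fails. Take the sequence of Lemma \ref{lem:red} and the constant $A$ of Lemma \ref{lem:peak}. Lemma \ref{lem:nopeak} gives $\delta/\lambda\le C'\lambda^{-1/2}$ for arbitrarily small $\lambda$, which is impossible. \hfill\IEEEQED

\begin{rem}
Smooth adaptive gains are covered by Theorem \ref{thm:neg}. They may still yield convergence, but not the estimates \eqref{spec} on every ring, since a small error produces only a small change of gain. A threshold test can react to the ratio of two signals, however small both are. The next design relies on this.
\end{rem}

\subsection{An Event-triggered Design without Global Parameters}

We return to general agents, costs, and digraphs, and keep the two layers of \cite{tang19,source}. Let
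\begin{align*}
w_{ij}=\frac{a_{ij}}{2d_i},\qquad g_i=\frac{\nabla f_i}{d_i},\qquad h_i=\frac{\bar h_i}{d_i}.
\end{align*}
The upper layer runs in rounds at the instants $n\tilde\tau$, for any prescribed $\tilde\tau>0$. The round number $n$ is never used. Agent $i$ stores $z_i,v_i$, their last broadcast values $\tilde z_i,\tilde v_i$, a threshold $c_i^-\ge0$, and a real-valued counter $k_i^-\ge2$. Each round has three steps.

\emph{Step 1.} Agent $i$ broadcasts $(z_i,v_i,c_i^-,k_i^-)$, and sets $\tilde z_i=z_i$ and $\tilde v_i=v_i$, if
\begin{align}\label{trig}
\max\{|z_i-\tilde z_i|,\,|v_i-\tilde v_i|\}>c_i^-,
\end{align}
or if Step 2 of the previous round gave $(c_i,k_i)\ne(c_i^-,k_i^-)$. It may also broadcast in any other round.

\emph{Step 2.} With the convention $0/0=0$, it computes
\begin{align}
r_i&=\sum_jw_{ij}(\tilde z_j-\tilde z_i),\nonumber\\
e_i&=g_i(\tilde z_i)+\sum_jw_{ij}(\tilde v_j-\tilde v_i),\nonumber\\
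\rho_i&=\max\{|r_i|,|e_i|\},\qquad\hat k_i=\max_{j\in\bar\N_i}k_j^-,\nonumber\\
c_i&=\max\Big\{\max_{j\in\bar\N_i}c_j^-,\ \frac{\rho_i}{4(1+h_i)\hat k_i}\Big\},\label{cdef}\\
k_i&=\max\{\hat k_i,\ \rho_i/c_i\}.\label{kdef}
\end{align}

\emph{Step 3.} It updates
\begin{align}
z_i&\leftarrow z_i+r_i-e_i/k_i,& v_i&\leftarrow v_i+e_i,\label{gen}\\
c_i^-&\leftarrow(1-k_i^{-2})c_i,& k_i^-&\leftarrow\max\{2,k_i-1\}.\label{age}
\end{align}

If agent $i$ is silent, its listeners obtain its current $(c_i^-,k_i^-)$ by applying \eqref{age} to their copies. As in \cite{source}, links are reliable and instantaneous, and the listeners' copies agree with the sender's. One broadcast establishes this agreement. Apart from it, the initial state is arbitrary.

For the lower layer, agent $i$ picks any period $\tau_i$ for which
\begin{align*}
(\hat A_i,\hat B_i)=\Big(e^{A_i\tau_i},\ \int_0^{\tau_i}e^{A_is}B_i\,{\rm d}s\Big)
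\end{align*}
is controllable. This excludes only a discrete set of periods \cite{cf}. Choose $K_{i1}$ so that $\hat A_i+\hat B_iK_{i1}$ is nilpotent, and let $K_{i2}=U_i-K_{i1}X_i$. Once every $\tau_i$ time units, with any phase, the agent computes $\tilde u_i=K_{i1}x_i+K_{i2}z_i$ and applies the rule
\begin{align}\label{ctr}
u_i\leftarrow\tilde u_i\quad\text{if}\quad|u_i-\tilde u_i|>c_i.
\end{align}
Here $z_i$ and $c_i$ come from the latest round. At all other times $u_i$ is held.

Define
\begin{align*}
h&=\max\{1,h_1,\dots,h_N\},& \mu&=\min\Big\{1,\frac{\underline h}{\sum_jd_j}\Big\},\\
\sigma&=\frac{\lambda_2}{4\max_jd_j},& \pi_i&=\frac{d_i}{\sum_jd_j}.
\end{align*}
A \emph{polynomial constant} is a number bounded by a universal polynomial in $N$, $h$, $1/\mu$, $1/\sigma$, and $1/\min_i\pi_i$. An argument $n$ refers to the values at the end of Step 2 of round $n$.

\begin{thm}\label{thm:pos}
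Suppose Assumptions \ref{a1}--\ref{a3} hold. There is a polynomial constant $\kappa_*\ge1$ with the following property. For any initial state of \eqref{agent} and \eqref{trig}--\eqref{ctr}, let $\bar\kappa=\kappa_*\max_ik_i^-(0)$ and $\varepsilon_0=\max_i\max\{c_i^-(0),\rho_i(0)\}$. Then, for every agent $i$:
\begin{itemize}
\item[a)] Broadcasts are at least $\tilde\tau$ apart, and control updates are at least $\tau_i$ apart.
\item[b)] $k_i(n)\le\bar\kappa$ for all $n$, and $k_i(n)\le\kappa_*$ for $n\ge\bar\kappa$.
\item[c)] $v_i$ has a limit $v_i(\infty)$, and each of $|z_i(n)-y^*|$, $|v_i(n)-v_i(\infty)|$, and $c_i(n)$ is at most $\bar\kappa^3\varepsilon_0e^{-n/\bar\kappa^2}$.
\item[d)] $x_i(t)-X_iy^*$ and $y_i(t)-y^*$ are $O(e^{-\eta t})$, where $\eta=1/(\kappa_*^2\tilde\tau)$ does not depend on the initial state.
\end{itemize}
\end{thm}

The main work is to bound the counters. Let $\kappa(n)=\max_ik_i(n)$ and $\bar c(n)=\max_ic_i(n)$.

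\begin{lem}\label{lem:gen}
Under Assumptions \ref{a1} and \ref{a2}, there is a polynomial constant $\kappa_*\ge1$ such that assertion b) holds and, for all $n\ge0$,
\begin{align}
\bar c(n+1)&\le(1-\kappa(n)^{-2})\,\bar c(n),\label{decay}\\
|z_i(n)-y^*|&\le\kappa_*\kappa(n)\bar c(n).\label{err}
\end{align}
\end{lem}

{\it Proof of Theorem \ref{thm:pos}}: Assertion a) holds by construction, and b) is part of Lemma \ref{lem:gen}.

Since $\bar c(0)\le\varepsilon_0$, \eqref{decay} gives $\bar c(n)\le\varepsilon_0(1-\bar\kappa^{-2})^n$. With \eqref{err}, this bounds $c_i$ and $z_i-y^*$ as claimed. By \eqref{kdef}, $|v_i(n+1)-v_i(n)|\le\rho_i(n)\le\bar\kappa\bar c(n)$. Summing the geometric series completes c).

For $n\ge\bar\kappa$, \eqref{decay} holds with $\kappa_*$ in place of $\kappa(n)$. Hence $c_i$ and $z_i-y^*$ are $O(e^{-\eta t})$. Let $\bar x_i=x_i-X_iy^*$, so that
\begin{align*}
\dot{\bar x}_i=A_i\bar x_i+B_i(u_i-U_iy^*),\qquad y_i-y^*=C_i\bar x_i.
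\end{align*}
Between the $l$-th control instant $t_l$ and the next one, rule \eqref{ctr} gives $u_i-U_iy^*=K_{i1}\bar x_i(t_l)+\delta_l$, where
\begin{align*}
|\delta_l|\le|K_{i2}||z_i-y^*|+c_i=O(e^{-\eta t_l}).
\end{align*}
Thus $\bar x_i(t_{l+1})=(\hat A_i+\hat B_iK_{i1})\bar x_i(t_l)+\hat B_i\delta_l$. By nilpotency, after $n_i$ periods $\bar x_i(t_l)$ is a fixed linear combination of $\delta_{l-1},\dots,\delta_{l-n_i}$. Between control instants, $\|\bar x_i\|$ is at most a constant times $\|\bar x_i(t_l)\|+|\delta_l|$. This proves d). \hfill\IEEEQED

\begin{rem}
Recursion \eqref{gen} is gradient tracking \cite{qu} in an initialization-free form related to \cite{wang}. Decaying thresholds are taken from \cite{seyboth,source}. Changing a gain when a signal exceeds a decaying bound is an idea from switching adaptive control \cite{fu}, and rescaling a threshold resembles the zooming of \cite{brockett}. Maxima or minima of gains are exchanged in \cite{ifp,kuruzov}. The particular feature here is the coupling \eqref{cdef}, \eqref{kdef}, \eqref{age}. The factor $4(1+h_i)$ is large enough that the closed loop itself can never raise the largest threshold. When a residual exceeds $\hat k_ic_i$, the gain $1/k_i$ is cut instead, and it recovers afterwards.
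\end{rem}

We can now compare the two theorems on the same instances. The counters take the place of the clock in \eqref{tt}. They schedule the gain and are not part of $\xi$. Unlike a clock, they remain bounded.

\begin{cor}\label{cor}
Run \eqref{trig}--\eqref{age} on $\mathcal R_N$ with $f_i(s)=\frac12(s-b_i)^2$ and initial counters at most $\bar k$. Let $\xi_i=(b_i,z_i,v_i,\tilde z_i,\tilde v_i,c_i^-)$. At any round $t_0$, overwrite $\xi$ and its copies by any value with all $c_i^-\ge0$, leaving the counters unchanged. Then \eqref{spec} holds, with $\Omega_N$, $\Omega_N'$, and $1/\eta_N$ polynomial in $N$ and $\bar k$ and independent of $t_0$.
\end{cor}

\begin{IEEEproof}
Here $h=\mu=1$, $\pi_i=1/N$, and $\lambda_2=1-\cos(2\pi/N)$, so $\kappa_*$ is polynomial in $N$. At round $t_0$ the counters are at most $\kappa_*\bar k$. Apply Theorem \ref{thm:pos}c) from that round. Its $\varepsilon_0$ is at most a universal multiple of $\|\xi(t_0)\|$. After Step 1, the held values differ from $z_i,v_i$ by at most $c_i$.
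\end{IEEEproof}

\section{Example}\label{sec:ex}

This section gives an analytical example. For the costs $f_i(s)=\frac12(s-b_i)^2$, the generator of \cite{source} is
\begin{align*}
\dot z=-\alpha(z-b)-\beta Lz-Lv,\qquad\dot v=\alpha\beta Lz.
\end{align*}
A nonzero Laplacian eigenvalue $\lambda$ contributes the polynomial $s^2+(\alpha+\beta\lambda)s+\alpha\beta\lambda^2$. On a connected undirected graph this is Hurwitz for all $\alpha,\beta>0$. On a directed ring, $|1-\lambda|=1$. With $x=\mathrm{Re}\,\lambda$, the Hurwitz test for complex quadratics becomes
\begin{align*}
(\alpha+\beta x)\big((\alpha+\beta)x-\alpha\big)>2\alpha\beta x^2(2-x).
\end{align*}
For a given ring this holds when $\beta$ is large. For given gains it fails when $x$ is small. The gains $\alpha=1$ and $\beta=10$ were used for a four-agent network in \cite{source}. For them the test reads $20x^3+70x^2+x>1$, which holds for all nonzero modes exactly when $N\le13$.

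By Theorem \ref{thm:neg}, adding smooth dynamics cannot repair this for all $N$, and no gain schedule can repair it with polynomial overshoot. By Corollary \ref{cor}, the event-triggered generator works for all $N$ with polynomial overshoot, using the fixed constants $w_{i,i-1}=1/2$ and $4(1+h_i)=8$.

The requirements in Definition \ref{def} all matter.
\begin{itemize}
\item If the initial state may be prescribed, the rule $\dot z_i=z_{i-1}-z_i$ with $z_i(0)=b_i$ works on every ring.
\item If variables may be unbounded, the rule $\dot v_i=z_i$ with $z_i=b_i+v_{i-1}-v_i$ works from every initial state. Here $v_i$ grows like $y^*t$.
\item If uniformity in $t_0$ is dropped, one can restart the first rule at the times $2^j$ and report the result of the last completed run. Recovery from a change at $t_0$ then takes time of order $t_0$.
\end{itemize}

\section{Conclusion}\label{sec:con}

For anonymous agents on directed rings of unknown size, no smooth time-triggered design is uniformly convergent with polynomial overshoot. An event-triggered generator with bounded counters achieves this. It yields optimal output consensus for heterogeneous linear agents on all strongly connected weight-balanced digraphs.

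We have not decided whether an aperiodic smooth design with superpolynomial overshoot exists. The polynomial bounds for our controller are conservative, and we do not claim that it uses fewer events than a tuned one. Delays, packet losses, and persistent disturbances are not covered.

\appendix

In the first three proofs, $C$, $\gamma$, and $\delta$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:red}}

For fixed $t$ and $t_0$, the solution map of \eqref{tt} is differentiable at the origin. Hence \eqref{spec} also holds for the linearized network. Let $D_1(t)$ and $D_2(t)$ be the Jacobians of $F$ at the origin with respect to $\xi_i$ and $\xi_{i-1}$. If $\omega^N=1$, the substitution $\xi_i=\omega^{-i}x$ reduces the linearized network to a system with matrix $D_1(t)+\omega D_2(t)$.

For arbitrary $\omega\in\mathbb C$, let $\Psi_t(\omega)$ be the transition matrix of this system from $t$ to $t+1$. For a periodic continuous-time design, first rescale time so that the period is one. The functions $\Psi_t$ are entire, real for real $\omega$, and bounded on compact sets uniformly in $t$.

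Property P1) holds because $b_i$ is constant. For $\omega=1$ the average of the $b_i$ is $\ell^\top x$, and for every other root of unity it is zero. So \eqref{spec} gives P2), P3), and
\begin{align}\label{roots}
\|\Phi_\omega(t,s)\|\le\Omega_N\quad\text{whenever }\omega^N=1.
\end{align}

We prove P4) separately in the two cases. In case a), \eqref{roots} shows that the monodromy matrix has spectral radius at most one at every root of unity. By continuity this holds on the whole unit circle. Schur triangularization then bounds its $n$-th power by $Cn^{q-1}$, uniformly on the circle. The maximum principle extends the bound to the disk, and P4) follows.

In case b), choose an integer $a\ge1$ with $\|\Psi_t(\omega)\|\le2^a$ for $|\omega|\le2$. By Cauchy's estimate, the $j$-th Taylor coefficient of $\Phi_\omega(s+T,s)$ has norm at most $2^{aT-j}$. Let $N=aT+1$. The terms of degree at least $N$ have total norm at most one on the unit disk. By \eqref{roots}, the remaining polynomial has norm at most $\Omega_N+1$ at the $N$-th roots of unity. By Fourier inversion, so does each of its $N$ coefficients. Therefore $\|\Phi_\omega(s+T,s)\|\le N(\Omega_N+1)+1$ on the disk, which gives P4).

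It remains to obtain recurrence. By Montel's theorem, the $\Psi_t$ lie in a compact metrizable set for locally uniform convergence. The closure of the shifts of the sequence $(\Psi_t)$ is therefore compact in the product topology. By Birkhoff's theorem, a continuous self-map of a compact metric space has a uniformly recurrent point \cite[Ch.~1]{furst}. Apply this to the shift on that closure, and replace the sequence by such a point. Properties P1)--P4) are preserved, since they are uniform in $s$.

\subsection{Proof of Lemma \ref{lem:peak}}

\emph{Step 1: the output decays on an arc.} Let $O_s(\omega)$ be the matrix with rows $\chi^\top\Phi_\omega(s+j,s)$, $0\le j\le H$. Let $r$ be its largest rank over all $H$, $s$, and $\omega$, and fix an $H$ for which this rank is attained. We have $r\ge1$, since $\chi\ne0$ by P1) and P2).

For some $s$, an $r\times r$ minor of $O_s$ is a nonzero entire function. It is therefore nonzero at some root of unity $\omega_0\ne1$. By recurrence and equicontinuity, there are $\delta>0$, a neighborhood of $\omega_0$, and an infinite set $\mathcal S$ of times with bounded gaps, on which the $r$-th singular value of $O_s(\omega)$ is at least $\delta$.

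For such $s$ and $\omega$, the maximality of $r$ implies that every row $\chi^\top\Phi_\omega(t,s)$, $t\ge s$, lies in the row space of $O_s(\omega)$. Hence any matrix $Z$ made of such rows satisfies
\begin{align}\label{row}
\|Zx\|\le\delta^{-1}\|Z\|\,\|O_s(\omega)x\|\quad\text{for all }x.
\end{align}

By P3), we can thin out $\mathcal S$, keeping its gaps bounded, so that consecutive elements $s<s'$ satisfy $\|O_{s'}(\omega_0)\Phi_{\omega_0}(s',s)\|\le\delta/4$. By equicontinuity, the bound $\delta/2$ holds on a smaller neighborhood of $\omega_0$. For $\omega$ in that neighborhood, \eqref{row} shows that $\|O_s(\omega)x(s)\|$ at least halves along any solution from one element of $\mathcal S$ to the next. It also bounds the outputs between these elements by $C\|O_s(\omega)x(s)\|$. Thus
\begin{align*}
\|\chi^\top\Phi_\omega(s+T,s)\|\le Ce^{-\gamma T}
\end{align*}
for all $s$ and $T$, and all $\omega$ in a fixed arc of the unit circle.

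\emph{Step 2: the output decays near $\omega=1$.} The function $\ln\|\chi^\top\Phi_\omega(s+T,s)\|$ is subharmonic in $\omega$. It is at most $\ln(CT^p)$ on the circle by P4), and at most $\ln(CT^p)-\gamma T$ on the arc. At the point $1-\lambda$, the Poisson kernel with respect to normalized arc length is at least $\lambda/2$. Hence, for some $\gamma'>0$,
\begin{align*}
\|\chi^\top\Phi_{1-\lambda}(s+T,s)\|\le CT^pe^{-\gamma'\lambda T}.
\end{align*}
Take $A=(p+1)/\gamma'$. At $T=T_\lambda$, the right-hand side tends to zero with $\lambda$.

\emph{Step 3: the state must peak.} Variation of constants gives
\begin{align}\label{voc}
\Phi_{1-\lambda}(t,s)=\Phi_1(t,s)+\sum_{j=s}^{t-1}\Phi_1(t,j+1)\Theta_j\Phi_{1-\lambda}(j,s),
\end{align}
where $\Theta_j=\Psi_j(1-\lambda)-\Psi_j(1)=O(\lambda)$ uniformly in $j$. Multiply on the left by $(\chi-\ell)^\top$ and set $t=s+T_\lambda$. By P1) and Step 2, the left-hand side tends to the unit vector $-\ell^\top$, uniformly in $s$. By P2), the right-hand side has norm at most $Ce^{-\gamma T_\lambda}+C\lambda\mathcal P_A(\lambda,s)$. The lemma follows.

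\subsection{Proof of Lemma \ref{lem:nopeak}}

\emph{Step 1: slow and fast directions at $\omega=1$.} We derive a splitting from a gap in the singular values, in the spirit of \cite{bochi}. For each $k$, the numbers
\begin{align*}
a_k(T)=\sup_s\|\wedge^k\Phi_1(s+T,s)\|
\end{align*}
are bounded and submultiplicative in $T$. So they either decay exponentially or are all at least one. Let $k$ be the largest index of the second kind. By P1), $k\ge1$.

We claim that $\inf_T\|\wedge^k\Phi_1(T,0)\|>0$. Otherwise, by recurrence, every sufficiently long window would contain a subwindow whose exterior power is as small as we wish. Together with P2), this would give $a_k(T)<1$ for some $T$.

By a diagonal argument, choose $n_j\to\infty$ such that $\Sigma_t=\lim_j\Phi_1(n_j,t)$ exists for every $t$. By the claim, $\Sigma_0$ has rank at least $k$. Pick real matrices $Z$ and $P_0$ with $Z\Sigma_0P_0=I_k$, and put
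\begin{align*}
P_t=\Phi_1(t,0)P_0,\qquad Q_t=Z\Sigma_t.
\end{align*}
These matrices are bounded. They satisfy $Q_tP_t=I_k$, $\Phi_1(t,s)P_s=P_t$, and $Q_t\Phi_1(t,s)=Q_s$.

If $k<q$, let $x$ be a unit vector in $\ker Q_s$. Then $y=\Phi_1(t,s)x$ lies in $\ker Q_t$. Since $P_t$ and $Q_t$ are bounded and $Q_tP_t=I_k$, the volume spanned by $y$ and the columns of $P_t$ is at least $\delta\|y\|$. This volume is also at most $Ca_{k+1}(t-s)$, which decays exponentially. Hence
\begin{align}\label{split}
\|\Phi_1(t,s)-P_tQ_s\|\le Ce^{-\gamma(t-s)}.
\end{align}
If $k=q$, the left-hand side of \eqref{split} is zero.

\emph{Step 2: averaging over a block.} Let $M_t=-Q_{t+1}\Psi_t'(1)P_t$, a bounded real sequence. Take $\lambda=\theta/m$ with $0<\theta\le1$ and a positive integer $m$. On a block of length $m$, \eqref{voc} and Gronwall's inequality give $\Phi_{1-\lambda}=\Phi_1+O(\theta)$. Insert this back into \eqref{voc}, and use $\Theta_j=-\lambda\Psi_j'(1)+O(\lambda^2)$ and \eqref{split}. Uniformly in $t$,
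\begin{align}\label{block}
\begin{split}
\Phi_{1-\lambda}(t+m,t)={}&P_{t+m}\Big(I+\frac\theta m\sum_{j=t}^{t+m-1}M_j\Big)Q_t\\
&+O(\theta^2+1/m).
\end{split}
\end{align}

\emph{Step 3: a long run of similar blocks.} Fix an integer $\nu\ge2$. We claim that, for some $m\ge\nu$, there are $J=\lceil\nu\ln m\rceil$ consecutive blocks of length $m$ on which the averages of $M_t$ are all within $1/\nu$ of their common mean. The proof is an energy-increment argument of the kind used for regularity lemmas \cite{tao}.

Let $m_0=\nu$, $J_i=\lceil\nu\ln m_i\rceil$, and $m_{i+1}=J_im_i$. The inequality $\ln m_{i+1}\le\ln m_i+\ln(\nu\ln m_i+1)$ gives first $\ln m_i=O(i^2)$ and then $\ln m_i=O(i\ln i)$. Hence $\sum_i1/J_i=\infty$. Choose $I$ with
\begin{align*}
\sum_{i<I}1/J_i>\nu^2\sup_t\|M_t\|_F^2.
\end{align*}

Cut $[0,m_I)$ into blocks of length $m_i$, and let $M^{(i)}_t$ be the average of $M$ over the block containing $t$. The partitions are nested, so the differences $M^{(i)}-M^{(i+1)}$ are mutually orthogonal. Their mean squares therefore sum to at most $\sup_t\|M_t\|_F^2$. For some $i<I$, the mean square must be at most $1/(\nu^2J_i)$. The same bound then holds on some block of length $m_{i+1}$. The squared deviations of its $J_i$ sub-block averages sum to at most $1/\nu^2$, which proves the claim.

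\emph{Step 4: conclusion.} Let $\nu\to\infty$ along a subsequence on which the common means converge to a matrix $\bar M$. Let $s$ be the first time of the run. At time $t$, use as a basis the columns of $P_t$ together with an orthonormal basis of $\ker Q_t$. These changes of coordinates and their inverses are uniformly bounded. By \eqref{block}, each block of the run has a transition matrix of the form
\begin{align*}
Y=\mathrm{diag}(I+\theta\bar M,\,0)+O(\theta^2)+o(1),
\end{align*}
where $o(1)\to0$ as $\nu\to\infty$, uniformly over the blocks.

Choose $a\in(0,1/(2A))$ that is not the real part of an eigenvalue of $\bar M$. Solving Lyapunov equations on the stable and antistable parts of $\bar M-aI$ gives a nonsingular symmetric $H$ with
\begin{align*}
(\bar M-aI)^\top H+H(\bar M-aI)\succ0.
\end{align*}
For $x=(y,w)\in\R^k\times\R^{q-k}$, let $\mathcal H(x)=y^\top Hy-\|w\|^2$. Expanding gives
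\begin{align*}
&\mathcal H(Yx)-(1+2a\theta)\mathcal H(x)\\
&\qquad\ge\delta\theta\|y\|^2+\|w\|^2-(C\theta^2+o(1))\|x\|^2.
\end{align*}
Fix a sufficiently small $\theta$. Then, for all large $\nu$, every block of the run satisfies
\begin{align}\label{cone}
\mathcal H(Yx)\ge(1+2a\theta)\mathcal H(x)\quad\text{for all }x.
\end{align}

Suppose $\mathcal H(x)>0$ for some $x$. Iterating \eqref{cone} gives
\begin{align*}
\|\Phi_{1-\lambda}(s+Jm,s)\|\ge\delta(1+2a\theta)^{J/2}.
\end{align*}
But P4) bounds this norm by $C(Jm)^p\le CJ^pe^{pJ/\nu}$. Since $J\to\infty$ with $\nu$, this is a contradiction.

Therefore $-\mathcal H$ is positive definite, and \eqref{cone} is an upper bound on its growth. Transitions over partial blocks are bounded by Step 2. So
\begin{align*}
\|\Phi_{1-\lambda}(s+T,s)\|\le Ce^{a\lambda T},\qquad0\le T\le Jm.
\end{align*}
For large $\nu$, we have $T_\lambda=\lceil(A/\theta)m\ln(m/\theta)\rceil\le Jm$. Hence $\mathcal P_A(\lambda,s)\le C\lambda^{-aA}\le C\lambda^{-1/2}$. Since $\lambda=\theta/m\to0$, the proof is complete.

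\subsection{Proof of Lemma \ref{lem:gen}}

A superscript $+$ denotes the value in the next round. Let $W$ have diagonal entries $1/2$ and off-diagonal entries $w_{ij}$. It is row-stochastic, and weight balance gives $\pi^\top W=\pi^\top$. Write $g(\tilde z)$ for the vector with entries $g_i(\tilde z_i)$. Then $r=(W-I)\tilde z$ and $e=g(\tilde z)+(W-I)\tilde v$.

\emph{Step 1: the thresholds decay.} By \eqref{cdef} and \eqref{kdef}, $\rho_i\le k_ic_i$. In particular $|e_i/k_i|\le c_i$. By \eqref{trig}, the hold errors of agent $i$ are at most $c_i$ in both the present round and the next. Hence
\begin{align*}
\tilde z^+=W\tilde z+\zeta,\qquad\tilde v^+=\tilde v+e+\zeta',
\end{align*}
with $|\zeta_i|\le3c_i$ and $|\zeta_i'|\le2c_i$. It follows that
\begin{align}\label{res}
\begin{split}
r^+&=Wr+(W-I)\zeta,\\
e^+&=We+(W-I)\zeta'+g(\tilde z+r+\zeta)-g(\tilde z).
\end{split}
\end{align}
The rows of $W-I$ have absolute sum one. With maxima taken over $j\in\bar\N_i$, we obtain
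\begin{align}\label{loc}
\begin{split}
|r_i^+|&\le\max|r_j|+3\max c_j,\\
|e_i^+|&\le\max|e_j|+2\max c_j+h_i(|r_i|+3c_i).
\end{split}
\end{align}
Thus $\rho_i^+\le(1+h_i)(\max k_j+3)\max c_j$. Since $k_j\ge2$, we also have
\begin{align*}
\max k_j+3\le3\hat k_i^+,\qquad\max c_j\le\tfrac43\max\,(1-k_j^{-2})c_j.
\end{align*}
So after round $0$ the second entry in \eqref{cdef} never exceeds the first, and
\begin{align}\label{cplus}
c_i^+=\max_{j\in\bar\N_i}(1-k_j^{-2})c_j.
\end{align}
This proves \eqref{decay}.

\emph{Step 2: the counters are comparable.} Let $R$ and $E$ be the least nonnegative numbers with $|r_i|\le Rc_i$ and $|e_i|\le Ec_i$ for all $i$. Both are at most $\kappa$. For $j\in\bar\N_i$, \eqref{cplus} gives $c_j\le\frac43c_i^+$ and
\begin{align*}
|r_j|\le\frac{\min\{R,k_j\}}{1-k_j^{-2}}\,c_i^+\le(R+1)c_i^+.
\end{align*}
Likewise $|e_j|\le(E+1)c_i^+$. By \eqref{loc},
\begin{align*}
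R^+\le R+5,\qquad E^+\le E+4+h(R+5).
\end{align*}
Moreover, $\kappa^+=\max\{2,\kappa-1,R^+,E^+\}$. Induction gives $\kappa(n+m)\le(1+hm)(\kappa(n)+5m)$. With $\Gamma=(1+hN)(1+3N)$, this implies
\begin{align}\label{grow}
\kappa(n+m)\le\Gamma\kappa(n),\qquad0\le m\le N.
\end{align}

Next, $k_i^+\ge k_j-1$ for $j\in\bar\N_i$. If steps in place are allowed, any agent reaches any other in exactly $N$ steps. For $n\ge N$, therefore,
\begin{align*}
Nk_i(n)\ge k_i(n)+N\ge\kappa(n-N)\ge\kappa(n)/\Gamma.
\end{align*}
Put $G=N\Gamma^2$ and use \eqref{grow} once more. For $n\ge2N$,
\begin{align}\label{comp}
k_i(n')\ge\kappa(n)/G\quad\text{for all $i$ and }n-N\le n'\le n.
\end{align}
Suppose also that $\kappa=\kappa(n)\ge2NG$. Then \eqref{cplus} and \eqref{comp} give $c_i^+\ge(1-G^2/\kappa^2)^N\bar c(n+1-N)$ and $\bar c^+\ge(1-G^2/\kappa^2)\bar c$. Since $\bar c$ is nonincreasing,
\begin{align}\label{unif}
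c_i^+\ge\bar c^+/2,\qquad\bar c\le(1+2G^2/\kappa^2)\,\bar c^+.
\end{align}

\emph{Step 3: mean and disagreement errors.} Let $\|x\|_\pi^2=\sum_i\pi_ix_i^2$ and $[x]=\|x-(\pi^\top x)\mathbf 1\|_\pi$. The stochastic matrix $2W-I$ preserves $\pi$, so it is nonexpansive in $\|\cdot\|_\pi$. Hence $\|W-I\|_\pi\le1$. For $\pi^\top x=0$, it also follows that
\begin{align*}
\|Wx\|_\pi^2\le\|x\|_\pi^2-\frac{x^\top Lx}{2\sum_jd_j}\le(1-2\sigma)\|x\|_\pi^2.
\end{align*}
Consequently $\sigma\le1/2$, $[Wx]\le(1-\sigma)[x]$ for all $x$, and $\sigma[\tilde z]\le\|r\|_\pi\le[\tilde z]$.

Define
\begin{align*}
S=|\pi^\top z-y^*|,\qquad\Delta=[e]+(2h/\sigma)[\tilde z].
\end{align*}
Step 1 gives $[\tilde z^+]\le(1-\sigma)[\tilde z]+3\bar c$, and \eqref{res} gives $[e^+]\le(1-\sigma)[e]+h[\tilde z]+(2+3h)\bar c$. With $a_1=11h/\sigma$, these combine to
\begin{align}\label{fast}
\Delta^+\le(1-\sigma/2)\Delta+a_1\bar c.
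\end{align}

The function $\bar g=\sum_i\pi_ig_i=\nabla f/\sum_jd_j$ vanishes at $y^*$, and its derivative lies in $[\mu,h]$. Since $\pi^\top e=\sum_i\pi_ig_i(\tilde z_i)$,
\begin{align}\label{track}
\|e-\bar g(\pi^\top z)\mathbf 1\|_\pi\le[e]+h([\tilde z]+\bar c)\le\Delta+h\bar c.
\end{align}
By \eqref{gen}, $\pi^\top z^+=\pi^\top z-\sum_i\pi_ie_i/k_i$. For $n\ge2N$, the step size $\sum_i\pi_i/k_i$ lies in $[1/\kappa,G/\kappa]$ by \eqref{comp}. If also $\kappa\ge hG$, then \eqref{comp} and \eqref{track} yield
\begin{align}\label{slow}
S^+\le(1-\mu/\kappa)S+(G/\kappa)(\Delta+h\bar c).
\end{align}

We need two further bounds, which are valid in every round. First, \eqref{track} and $\|r\|_\pi\le[\tilde z]$ give, with $a_2=h/\min_i\pi_i$,
\begin{align}\label{up}
\rho_i\le a_2(S+\Delta+\bar c).
\end{align}
Second, $\|r\|_\pi$ and $\|e\|_\pi$ are at most $\kappa\bar c$. Hence $\Delta\le(1+2h/\sigma^2)\kappa\bar c$, and \eqref{track} gives $\mu S\le\kappa\bar c+\Delta+h\bar c$. So, for a polynomial constant $a_3\ge1$,
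\begin{align}\label{down}
S+\Delta\le a_3\kappa\bar c.
\end{align}
Since $|z_i-y^*|\le S+\pi_i^{-1/2}[\tilde z]+2\bar c$, this proves \eqref{err} for any sufficiently large polynomial constant $\kappa_*$.

\emph{Step 4: large counters decrease.} If $\bar c(0)=0$, all thresholds and residuals remain zero. Then $\kappa^+=\max\{2,\kappa-1\}$, and b) is immediate. Otherwise, \eqref{cplus} shows that $\bar c(n)>0$ for all $n$. Let $a_4=8a_2$ and $a_5=8Ga_4/\mu$, and define
\begin{align*}
V=\max\{\kappa,\ a_4S/\bar c,\ a_5\Delta/\bar c\}.
\end{align*}
By \eqref{down}, $\kappa\le V\le a_3a_5\kappa$. We can therefore choose a polynomial constant $V_0$ such that $V\ge V_0$ implies
\begin{align*}
\kappa&\ge\max\{2NG,\ hG,\ 4G^2/\mu,\ 8G/\sigma\},\\
V&\ge\max\{ha_5,\ 4(2a_1a_5+1)/\sigma,\ 4a_2+2\}.
\end{align*}

Suppose $n\ge2N$ and $V\ge V_0$. By \eqref{unif}, $\bar c/\bar c^+\le1+\min\{\sigma/4,\mu/(2\kappa)\}$. From \eqref{fast},
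\begin{align*}
a_5\Delta^+/\bar c^+\le(1-\sigma/4)V+2a_1a_5\le V-1.
\end{align*}
We also have $Ga_4(\Delta/\bar c+h)\le2Ga_4V/a_5=\mu V/4$. So \eqref{slow} and $V\ge\kappa$ give
\begin{align*}
a_4S^+/\bar c^+\le\Big(1+\frac\mu{2\kappa}\Big)\Big(1-\frac{3\mu}{4\kappa}\Big)V\le V-\frac\mu4.
\end{align*}
Using these two estimates in \eqref{up}, together with \eqref{unif},
\begin{align*}
\rho_i^+/c_i^+\le2a_2(2V/a_4+1)=V/2+2a_2\le V-1.
\end{align*}
Hence $\kappa^+\le V-1$, and so $V^+\le V-\mu/4$.

If instead $V<V_0$, then \eqref{grow} gives $V^+\le a_3a_5\Gamma V_0=:V_1$. In both cases,
\begin{align*}
V(n+1)\le\max\{V_1,\ V(n)-\mu/4\},\qquad n\ge2N.
\end{align*}

Finally, let $\bar k=\max_ik_i^-(0)$. By \eqref{cdef} and \eqref{kdef}, $\kappa(0)\le8h\bar k$. By \eqref{grow}, $V(n)\le V_2\bar k$ for $n\le2N$, where $V_2=8ha_3a_5\Gamma^2$. Thus $\kappa(n)\le\max\{V_1,V_2\bar k\}$ for all $n$, and $\kappa(n)\le V_1$ for $n\ge2N+4V_2\bar k/\mu$. Assertion b) follows for any $\kappa_*\ge\max\{V_1,\,2N+4V_2/\mu\}$. This completes the proof.

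\begin{thebibliography}{99}
\bibitem{yang} T. Yang \emph{et al.}, ``A survey of distributed optimization,'' \emph{Annu. Rev. Control}, vol. 47, 2019.
\bibitem{tang19} Y. Tang, Z. Deng, and Y. Hong, ``Optimal output consensus of high-order multiagent systems with embedded technique,'' \emph{IEEE Trans. Cybern.}, vol. 49, no. 5, 2019.
\bibitem{source} Y. Tang, H. Liu, R. Li, and K. Zhu, ``Event-triggered design for optimal output consensus of high-order multi-agent systems,'' arXiv:2206.08570, 2022.
\bibitem{ghar} B. Gharesifard and J. Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 3, 2014.
\bibitem{kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{ifp} M. Li, G. Chesi, and Y. Hong, ``Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs,'' arXiv:1905.03468, 2019.
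\bibitem{ridgley} I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, ``Self-healing first-order distributed optimization,'' arXiv:2104.01959, 2021.
\bibitem{adaptive} Z. Li, Z. Ding, J. Sun, and Z. Li, ``Distributed adaptive convex optimization on directed graphs via continuous-time algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 5, 2018.
\bibitem{kuruzov} I. Kuruzov, G. Scutari, and A. Gasnikov, ``Achieving linear convergence with parameter-free algorithms in decentralized optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 37, 2024.
\bibitem{chen} X. Chen, I. Kuruzov, and G. Scutari, ``A line-search-free method for adaptive decentralized optimization,'' arXiv:2605.00711, 2026.
\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.
\bibitem{kpt} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 11, 1985.
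\bibitem{nowzari} C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{meister} D. Meister, F. Aurzada, M. A. Lifshits, and F. Allg\"ower, ``Time- versus event-triggered consensus of a single-integrator multi-agent system,'' \emph{Nonlinear Anal. Hybrid Syst.}, art. 101494, 2024.
\bibitem{cf} T. Chen and B. Francis, \emph{Optimal Sampled-Data Control Systems}. Springer, 1995.
\bibitem{qu} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, no. 3, 2018.
\bibitem{wang} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{seyboth} G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol. 49, no. 1, 2013.
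\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, 1986.
\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 7, 2000.
\bibitem{furst} H. Furstenberg, \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton Univ. Press, 1981.
\bibitem{bochi} J. Bochi and N. Gourmelon, ``Some characterizations of domination,'' \emph{Math. Z.}, vol. 263, 2009.
\bibitem{tao} T. Tao, ``Structure and randomness in combinatorics,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2007.
\end{thebibliography}

\end{document}
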